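# Optimal Bags for Learning from Label Proportions with Covariate-shifted Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In covariate-shifted hybrid learning from label proportions (LLP), a learner has labeled source instances and $N$ target instances whose labels are released only as averages over bags. We determine how far the source can offset this aggregation. Our setting is regression with a $\beta$-Hölder mean on $[0,1)^d$, label variance at most $\sigma^2$, a target density bounded above and below, and an arbitrary source distribution.

We prove a lower bound for every learner and every rule that forms disjoint bags of size at least $k$ without inspecting individual target labels. The rule may know the source and adapt to earlier bag-labels. The bound is attained, up to constants depending on $\beta$, $d$ and the density bounds, by a rule that knows $\beta$ and $\sigma$ but ignores the source: sort the instances, cut them into runs, and shuffle the runs into bags. The optimal rate involves the length scale $(k\sigma^2/N^2)^{1/(2\beta+2d)}$, which never matters without source data. For some sources, random bags and sorted bags both miss this rate by polynomial factors. We also determine the rate of random bags for every source.

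## 1 Introduction

In learning from label proportions, training instances are grouped into *bags* and only the average label of each bag is released. A minimum bag size $k$ is often imposed for privacy. The learner may nevertheless hold instance-labels from another population, such as users who agreed to share them. Singh et al. (2024) formalized this as *covariate-shifted hybrid LLP*: the *source* is fully labeled, the *target* is bagged, and the two share the conditional law of the label.

For random bags, Singh et al. bound the instance-level loss by $16k$ times the bag-level loss, and show that this inequality needs a factor of order $k$. They argue that source data can soften the dependence on $k$, design the methods BL-WFA and PL-WFA for this purpose, and test them on random bags and on bags sorted by a feature. This leaves two questions. How much of the cost of aggregation can *any* method recover from the source? Which bags allow it to recover the most?

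We answer both up to constant factors for Hölder regression, when the target density is bounded above and below. The answers hold for each source distribution separately.

With random bags and constant noise, the source recovers none of the factor $k$ in sample size: $m$ bags are worth as much as $m$ labeled target instances. Without noise, the same bags are at least as good as $m$ *actively chosen* instance-labels.

In general, a bag has two conflicting jobs. It should be spread out, so that it reaches the regions the source misses. It should also be concentrated, so that a local signal stands out from the noise of $k$ labels. We show that random unions of small clusters balance the two optimally. In particular, a platform can form one set of bags that is minimax optimal for all its learners, whatever source data each of them holds.

## 2 Previous Related Work

*Learning from Label Proportions (LLP).* For random bags, Busa-Fekete et al. (2023) introduced unbiased surrogate labels and Li et al. (2024) proved optimistic rates. Busa-Fekete et al. (2025) and Applebaum et al. (2025) obtained nearly optimal worst-case dependence on $k$ for finite classes. These works have no source sample.

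*Forming bags.* Chen et al. (2023) compare curated and random bags. For linear and generalized linear models, Javanmard et al. (2024) and Agarwal et al. (2024) relate the best bags for particular training losses to $k$-means clustering and to condition numbers. We use their minimum-size constraint, but optimize over all learners and allow a source. Clustering the instances can then be polynomially suboptimal.

*Domain Adaptation.* Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026) give nonparametric rates under covariate shift with instance-labels. Our function $\rho$ below is a dyadic version of the spread function of Schmidt-Hieber and Zamolodtchikov (2024). Krieg and Sonnleitner (2024) study a noiseless analogue. Zhou and Yang (2025) show that source and target labels together can beat both single-sample rates. These results concern $k=1$, for which we claim nothing new. We know of no earlier minimax lower bound for hybrid LLP.

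*Techniques.* Our pseudo-labels apply the debiasing idea of Busa-Fekete et al. (2023, 2025) to clusters. Their variance bound is a balanced version of that for CountSketch (Charikar et al., 2002). Fitting residuals on batches of doubling size follows Krieg (2019). The lower bound uses Assouad's method (see Tsybakov, 2009) and the Gaussian treatment of adaptive linear measurements (Heinrich, 1992).

## 3 Preliminaries

Fix $d\ge1$, $\beta>0$ and $\kappa\ge1$. The symbols $C$, $\lesssim$ and $\asymp$ hide constants that depend only on these three numbers. Let $q=\lceil\beta\rceil-1$. Let $\mathcal F$ consist of the $q$ times continuously differentiable $f:[0,1)^d\to[0,1]$ whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $1$.

Labels lie in $[0,1]$. In both domains the label of $x$ has the same law, with mean $f(x)$ for some $f\in\mathcal F$ and variance at most $\sigma^2$, where $0\le\sigma\le1/4$. There are $n\ge0$ iid source examples with features from an arbitrary distribution $P$. Independently, there are $N$ iid target examples with features from $Q$, whose density lies in $[1/\kappa,\kappa]$.

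The *risk* of a predictor $\hat f$ is its expected excess squared loss on the target, $\mathbb E\|\hat f-f\|_Q^2$. Worst-case risk is taken over label laws, with $P$ and $Q$ fixed. For a finite set $A$ of instances, $y_A$ is its average label and $f(A)$ is the average of $f$ over it.

*Aggregators.* An $(m,k)$-*aggregator* forms at most $m$ disjoint bags of target instances, each of size at least $k$, one after another. It may use randomness, $P$, $Q$, the source sample, all target features and the earlier bag-labels $y_B$. It has no other access to target labels. The learner sees all of this information.

*Random bags* are $m$ independent groups of $k$ iid target instances. For $N=mk$, let $R_{\rm opt}$ be the minimax risk over $(m,k)$-aggregators and learners, and let $R_{\rm rnd}$ be the minimax risk with random bags.

*The source profile.* All cubes are half-open dyadic subcubes of $[0,1)^d$, and $\ell_I$ is the side of $I$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Put $t(s)=\max\{1,\sigma^2s^{-2\beta}\}$, and call $I$ *thin* if $nP(I)\le t(\ell_I)/2$. Let $\rho(x)$ be the side of the largest thin cube containing $x$, or $0$ if there is none. Define

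$$\Phi(s)=\int\min\{\rho(x),s\}^{2\beta}dx,\qquad s_{\rm src}=\min\{s\text{ dyadic}:\text{ at most }m\text{ cubes of side }s\text{ are thin}\}.$$

Informally, $\rho$ is the resolution the source provides, and $\Phi(s)$ is the error left once every gap is filled to resolution $s$.

Subcubes of thin cubes are thin, and at most $2n$ cubes of any one side are not thin. Hence $\rho>0$ almost everywhere and $s_{\rm src}$ exists. The function $\Phi$ is nondecreasing, and

$$\Phi(as)\le a^{2\beta}\Phi(s)\qquad(a\ge1).\tag{1}$$

### 3.1 Our Contributions

Define three further scales:

$$s_{\rm inst}=\max\Big\{N^{-\frac1d},\Big(\frac{\sigma^2}{N}\Big)^{\frac1{2\beta+d}}\Big\},\qquad s_{\rm bag}=\Big(\frac{k\sigma^2}{N^2}\Big)^{\frac1{2\beta+2d}},\qquad s_{\rm rnd}=\Big(\frac{\sigma^2}{m}\Big)^{\frac1{2\beta+d}}.$$

All statements below are for the model just described.

**Theorem 3.1.** *Let $m,k\ge1$ and $N\ge mk$. For every $P$ and $n$, every $(m,k)$-aggregator and every learner, the worst-case risk is*

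$$\gtrsim\Phi(\max\{s_{\rm inst},s_{\rm bag},s_{\rm src}\}).$$

*With random bags it is also $\gtrsim\Phi(s_{\rm rnd})$.*

The matching construction uses the Z-order, which sorts points by their interleaved binary digits. Every cube is an interval in this order.

*Shuffled runs of length $c$.* Let $N=mk$ and let $c\in\{1,\dots,k\}$. Put $g=\lceil k/c\rceil$ and $J=\max\{0,\lfloor\log_2m\rfloor-2\}$. For $j=1,\dots,J$:

1. Take a fresh batch of $2^jgc$ target instances and sort it in Z-order.
2. Cut the sorted batch into *runs* of $c$ consecutive instances.
3. Partition the runs uniformly at random into $2^j$ bags of $g$ runs each.

This uses at most $N$ instances and fewer than $m$ bags, each of size $gc\in[k,2k)$. For $c=1$ the bags are random bags, and for $c=k$ they are clusters.

**Theorem 3.2.** *Let $s_c=\max\{(c/N)^{1/d},(\sigma^2/(mc))^{1/(2\beta+d)}\}$. With shuffled runs of length $c$, a learner that knows $\beta,\sigma,\kappa$, but neither $P$ nor $Q$, has worst-case risk $\lesssim\Phi(\max\{s_c,s_{\rm src}\})$.*

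**Corollary 3.3.** *For $N=mk$ and every $P$ and $n$,*

$$R_{\rm opt}\asymp\Phi(\max\{s_{\rm inst},s_{\rm bag},s_{\rm src}\}),\qquad R_{\rm rnd}\asymp\Phi(\max\{N^{-1/d},s_{\rm rnd},s_{\rm src}\}).$$

*The first rate is attained by shuffled runs whose length depends only on $N,k,\sigma,\beta,d$.*

*Proof.* Theorem 3.1 gives the lower bounds. For random bags, use Theorem 3.2 with $c=1$. For $R_{\rm opt}$, put $s_*=\max\{s_{\rm inst},s_{\rm bag}\}$ and $c=\min\{k,\lfloor Ns_*^d\rfloor\}\ge1$. Then $(c/N)^{1/d}\le s_*$. If $c=k$, then $\sigma^2/(mc)=\sigma^2/N\le s_*^{2\beta+d}$. Otherwise $c\ge Ns_*^d/2$, so

$$\frac{\sigma^2}{mc}\le\frac{2k\sigma^2}{N^2s_*^d}\le2s_*^{2\beta+d}.$$

Thus $s_c\lesssim s_*$, and (1) completes the proof. ∎

The scale $s_{\rm inst}$ is the limit with full supervision. The scale $s_{\rm src}$ reflects that $m$ bags release only $m$ numbers. At the scale $s_{\rm bag}$, the total signal $Ns^d\cdot s^\beta$ in a cube equals the noise $\sigma\sqrt k$ in the label sum of one bag.

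## 4 Proof of Theorem 3.1

We place independent bumps on thin cubes. A testing argument shows that small bumps cannot be detected, however the bags are formed. A volume argument shows that $m$ bag-labels cannot determine $2m$ bump heights.

Let $n(I)$ be the number of source points in $I$, and call $I$ *starved* if $n(I)<t(\ell_I)$. By Markov's inequality, a thin cube is starved with probability at least $1/2$.

**The hard family.** Fix a dyadic $s$ and put $\lambda_I=\ell_I^{2\beta+d}$. Among the thin cubes of side at most $s$, the maximal ones are disjoint and their $\lambda_I$ sum to $\Phi(s)$. Choose a finite subfamily $\mathcal W$ that contains all thin cubes of side $s$ and has $\sum_{\mathcal W}\lambda_I\ge\Phi(s)/2$.

Fix a nonzero smooth function $0\le\psi\le1$ supported inside $(0,1)^d$. For $I\in\mathcal W$, let $\psi_1,\psi_2$ be its rescaled copies on two children of $I$. Set $\phi_I=\eta\ell_I^\beta(a_1\psi_1-a_2\psi_2)$, with $a_1,a_2>0$ chosen so that $\max\{a_1,a_2\}=1$ and $\mathbb E_Q\phi_I=0$.

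For a small constant $\eta\le1/10$, all the functions

$$f_\theta=\tfrac12+\sum_{I\in\mathcal W}\theta_I\phi_I,\qquad\theta\in[-1,1]^{\mathcal W},$$

belong to $\mathcal F$ and take values in $[1/4,3/4]$. The Hölder condition holds across different cubes because each bump vanishes near the boundary of its cube.

Labels are $f_\theta(x)$ plus independent noise with density $p(w)=\sigma^{-1}\cos^2(\pi w/(2\sigma))$ on $[-\sigma,\sigma]$. There is no noise if $\sigma=0$.

We have $\|\phi_I\|_Q^2\asymp\lambda_I$. Let $\hat\theta_I$ be the coefficient of $\phi_I$ in the $L_2(Q)$ projection of $\hat f-1/2$ onto the bumps. Then

$$\|\hat f-f_\theta\|_Q^2\gtrsim\sum_{I\in\mathcal W}\lambda_I(\hat\theta_I-\theta_I)^2.\tag{2}$$

Let $v_I$ list the values of $\phi_I$ at the source points in $I$. If $I$ is starved, then $v_I$ is empty or $n(I)<\sigma^2\ell_I^{-2\beta}$. In both cases

$$\|v_I\|_2\le\sigma/10.\tag{3}$$

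**The scales $s_{\rm inst}$ and $s_{\rm bag}$.** Call one minus the Hellinger affinity of two laws their *deficit*. Processing the data cannot increase it. Suppose a transcript is generated in steps whose conditional deficits sum to at most $\Delta$ along every path. Then its deficit is at most $\Delta$, by induction on the steps using $(1-a)(1-a')\ge1-a-a'$.

Draw $\theta$ uniformly from $\{0,1\}^{\mathcal W}$. Condition on the source features, fix a starved $I\in\mathcal W$, and condition on the other coordinates of $\theta$. We compare $\theta_I=0$ with $\theta_I=1$. By (3) and Lemma A.1, the source labels contribute deficit at most $0.02$.

Now fix the target features and the aggregator's randomness, whose laws do not depend on $\theta$. Let $N_I$ be the number of target points in $I$. If $N_I=0$, the bags contribute nothing.

Otherwise suppose $\sigma>0$. Since bags are disjoint, the noise in a new bag $B$ is independent of the past. Changing $\theta_I$ shifts $y_B$ by $\phi_I(B)$, exactly as if each of its $|B|$ noise terms were shifted by that amount. By Lemma A.1, this step has deficit at most $2|B|\phi_I(B)^2/\sigma^2$. Along every path,

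$$\frac2{\sigma^2}\sum_B|B|\phi_I(B)^2\le\frac{2s^{2\beta}}{\sigma^2}\sum_B\frac{|B\cap I|^2}{|B|}\le\frac{2s^{2\beta}}{\sigma^2}\min\Big\{N_I,\frac{N_I^2}{k}\Big\}.\tag{4}$$

Let $s$ be the largest dyadic number at most $\epsilon s_*$, where $s_*=\max\{s_{\rm inst},s_{\rm bag}\}$ and $\epsilon\le0.08/\kappa$ is a small constant. Put $\mu=\kappa Ns^d\ge\mathbb EN_I$.

If $\mu\le0.08$, the bags contribute at most $\Pr[N_I>0]\le0.08$ on average. If $\mu>0.08$, then $s_*>N^{-1/d}$, so $\sigma>0$. Also $\mathbb EN_I^2\le\mu+\mu^2\le14\mu^2$. The right side of (4) therefore has expectation at most

$$C\min\Big\{\frac{Ns^{2\beta+d}}{\sigma^2},\frac{N^2s^{2\beta+2d}}{k\sigma^2}\Big\}\le C\epsilon\le0.08.$$

In both cases the two transcript laws $\mathbb P_0,\mathbb P_1$ have affinity at least $0.9$. Le Cam's inequality gives $\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge0.9^2/2$. Hence

$$\mathbb E(\hat\theta_I-\theta_I)^2\ge\tfrac14\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge0.1.$$

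Each $I$ is starved with probability at least $1/2$, so (1) and (2) give risk $\gtrsim\Phi(s_*)$.

**The scale $s_{\rm rnd}$.** We may assume $\sigma>0$. For random bags, $\mathbb E_Q\phi_I=0$ implies that the left side of (4) has expectation

$$2m\|\phi_I\|_Q^2/\sigma^2\lesssim ms^{2\beta+d}/\sigma^2.$$

The same argument applies with $s$ a small constant multiple of $s_{\rm rnd}$.

**The scale $s_{\rm src}$.** Now draw $\theta$ uniformly from $[-1,1]^{\mathcal W}$.

**Lemma 4.1.** *Condition on all features. Let $T\subseteq\mathcal W$ consist of $2M$ starved cubes, $M\ge1$, and suppose that at most $M$ bags ever meet their union. Then $\sum_{I\in T}\mathbb E(\hat\theta_I-\theta_I)^2\ge M/7200$.*

*Proof.* Condition also on the other coordinates of $\theta$, the source labels outside these cubes, the target noise and all internal randomness. Let $p_{\theta_T}(y)$ be the density of the remaining source labels $y$. It factors over the cubes, so (3) and Lemma A.1 give

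$$\int\sup_{\theta_T\in[-1,1]^{2M}}p_{\theta_T}(y)\,dy\le2^{2M}.\tag{5}$$

If there are no such labels, read the integral as $1$.

For a fixed input $y$, the aggregator and learner make at most $M$ adaptive affine measurements of $\theta_T$. Extend the procedure to all $\theta_T\in\mathbb R^{2M}$ by halting, with output $0$, on an invalid label or before a further measurement. Let $E_y$ be the set on which $\|\hat\theta_T-\theta_T\|_2\le\sqrt M/60$.

Suppose $\theta_T$ were standard Gaussian. Given the measurements, it would be a unit-variance Gaussian on an affine subspace of dimension at least $M$. An $M$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/M)^{M/2}$. Thus $E_y$ has Gaussian measure at most $(\sqrt e/60)^M$. The Gaussian density on $[-1,1]^{2M}$ is at least $(2\pi e)^{-M}$, so

$$\operatorname{vol}(E_y\cap[-1,1]^{2M})\le(2\pi e^{3/2}/60)^M\le\tfrac12.$$

The uniform prior has density $2^{-2M}$. By (5), $\Pr[\theta_T\in E_y]\le1/2$, and the lemma follows. ∎

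Apply the lemma with $M=m$. Given the features, fewer than $2m$ starved cubes have mean squared error below $1/14400$.

Take $s=s_{\rm src}/16$. More than $m$ cubes of side $s_{\rm src}/2$ are thin, so more than $8m$ cubes of side $s$ are thin. By (1) and (2), the risk is at least a constant times

$$\tfrac12\sum_{\mathcal W}\lambda_I-2ms^{2\beta+d}\ge\tfrac14\sum_{\mathcal W}\lambda_I\gtrsim\Phi(s_{\rm src}).$$

This completes the proof of Theorem 3.1. ∎

## 5 Proposed Method

The learner starts from a source predictor. Each batch then refines it, only in the region where the source is too sparse.

Define $\hat\rho$, $\hat\Phi$ and $\hat s_{\rm src}$ as in Section 3, with starved cubes in place of thin ones. These quantities are observable. Subcubes of starved cubes are starved, and $\hat\Phi$ satisfies (1).

*Local fits.* Let $r$ be the constant of Lemma A.2. The *cells* of a cube $I$ are its $2^{rd}$ subcubes of side $2^{-r}\ell_I$. Suppose we have an estimate of an average of $f$ within each cell $H$. The *local fit* at $x\in I$ combines these estimates using the weights $a_H$ of that lemma. The weights satisfy $\sum|a_H|\le2$, and the error with exact averages is $O(\ell_I^\beta)$.

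*Source predictor.* Let $\tau(x)$ be the side of the smallest cube containing $x$ that has no starved cell. Let $\hat f_0(x)$ be the local fit to the average source labels in its cells. If there is no such cube, set $\tau(x)=2$ and $\hat f_0(x)=0$.

*Updates.* For a large constant $K\ge\max\{8,2^{r+1}\}$, put

$$\bar s=\max\{s_c,\hat s_{\rm src}\},\qquad h_j=K2^{J-j}\bar s,\qquad\nu_j=2^jg\,h_j^d.$$

For $j=1,\dots,J$, process batch $j$ as follows.

1. Compute $S_B=g\,(y_B-\hat f_{j-1}(B))$ for each bag, and $S=\sum_BS_B$. With $\omega=(g-1)/(2^jg-1)$, give each run $a\subseteq B$ the pseudo-label
$$\tilde y_a=\hat f_{j-1}(a)+\frac{S_B-\omega S}{1-\omega}.$$
2. Call a cube *full* if each of its cells contains at least $\nu_j$ entire runs. Let $\tilde f_j(x)$ be the local fit on the smallest full cube containing $x$, using the average pseudo-label of the entire runs in each cell. If there is no such cube, set $\tilde f_j(x)=0$.
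3. Set $\hat f_j=\tilde f_j$ on $\{\tau>h_j\}$, and $\hat f_j=\hat f_0$ elsewhere.

The output is $\hat f_J$. PL-WFA also forms pseudo-labels by adding a bag's residual to its predictions. Here the residual is recentered and multiplied by about $g$, which makes the pseudo-label unbiased.

## 6 Proof of Theorem 3.2

We first show that the other runs in a bag act as noise whose variance is proportional to the current error. Each update fits only a small region, so this error is passed on with a small coefficient. Finally we replace the empirical profile $\hat\Phi$ by $\Phi$. Until that last step we condition on the source features. Write $e_j=\mathbb E\|\hat f_j-f\|_Q^2$.

**Variance of the pseudo-labels.**

**Lemma 6.1.** *Condition on $\hat f_{j-1}$ and the features of batch $j$, but not on its partition into bags. Let $\hat e$ be the batch average of $(\hat f_{j-1}-f)^2$. For every vector $v$ indexed by the runs,*

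$$\mathbb E\Big(\sum_av_a(\tilde y_a-f(a))\Big)^2\le17g\,(\sigma^2/c+\hat e)\,\|v\|_2^2.$$

*Proof.* If $g=1$, then $\tilde y_a=y_a$ and the claim is immediate. Otherwise put $b=2^j$ and $L=bg\ge4$. Let $A_{aa'}$ indicate that runs $a$ and $a'$ share a bag, so that $\mathbb EA=(1-\omega)\mathrm{Id}+\omega\mathbf 1\mathbf 1^{\sf T}$. With $D=A-\mathbb EA$ and $Z_a=y_a-\hat f_{j-1}(a)$,

$$\tilde y_a=y_a+\frac{(DZ)_a}{1-\omega}.$$

The matrix $D$ is centered and independent of the labels. It is symmetric, with zero diagonal and zero row sums. Put $w=\mathbb ED_{12}^2=\omega(1-\omega)$. Exchangeability and the row sums give

$$\mathbb ED_{12}D_{13}=-\frac w{L-2},\qquad\mathbb ED_{12}D_{34}=\frac{2w}{(L-2)(L-3)}.$$

Consider the covariance matrix of the off-diagonal entries, indexed by ordered pairs. Pairs sharing two, one or no indices with a given pair contribute $2w$, $4w$ and $2w$ to its absolute row sum. Its operator norm is therefore at most $8w$. Since $\omega\le1/b\le1/2$,

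$$\frac{\mathbb E(v^{\sf T}DZ)^2}{(1-\omega)^2}\le\frac{16}b\|v\|_2^2\,\mathbb E\|Z\|_2^2\le16g(\sigma^2/c+\hat e)\|v\|_2^2.$$

The last step uses Jensen's inequality within each run. The remaining term $\sum_av_a(y_a-f(a))$ is uncorrelated with this one and has second moment at most $\sigma^2\|v\|_2^2/c$. ∎

**Error of one update.** Since $2^J\ge m/8$,

$$2^jh_j^d\ge K^dm\bar s^d/8\ge m\bar s^d.\tag{6}$$

In particular, $\nu_j\ge mgc/N\ge1$. A cell with at least $3\nu_jc$ batch points contains at least $3\nu_j-2\ge\nu_j$ entire runs, because it is an interval in Z-order.

In a cube of side $u$, each cell has expected count at least $\nu_jc(u/h_j)^d/(\kappa2^{rd})$. By Chernoff's bound, for $u\ge Ch_j$ the cube fails to be full with probability at most $2^{rd}\exp(-(u/h_j)^d/C)$. Summing over dyadic $u$, the expected squared approximation error at any $x$ is $O(h_j^{2\beta})$. This includes the event that no full cube exists.

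The weights that a local fit places on the runs depend only on the features, and they satisfy $\|v\|_2^2\le4/\nu_j$. The batch is independent of $\hat f_{j-1}$, so $\mathbb E\hat e=e_{j-1}$. Lemma 6.1 now gives

$$\mathbb E(\tilde f_j(x)-f(x))^2\lesssim h_j^{2\beta}+\frac{\sigma^2/c+e_{j-1}}{2^jh_j^d}\lesssim h_j^{2\beta}+\frac{e_{j-1}}{K^dm\bar s^d}.\tag{7}$$

The second step uses (6) and $\sigma^2/(mc)\le\bar s^{2\beta+d}$. The hidden constants do not depend on $K$.

**Error of the source predictor.** A cell $H$ that is not starved has $\sigma^2/n(H)\le\ell_H^{2\beta}$. Hence

$$\mathbb E(\hat f_0(x)-f(x))^2\lesssim\tau(x)^{2\beta}.\tag{8}$$

For $0<s<2$, choose a dyadic $u\le s<2u$. If $\tau(x)>s$, the cube of side $u$ containing $x$ has a starved cell. Therefore

$$\operatorname{vol}\{\tau>s\}\le2^{rd}\operatorname{vol}\{\hat\rho>2^{-r-1}s\}.$$

This is trivial for $s\ge2$. Integrating it, and separately applying it at $h_j\ge2^{r+1}\hat s_{\rm src}$, we obtain

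$$\int\min\{\tau,s\}^{2\beta}\lesssim\hat\Phi(s),\qquad\operatorname{vol}\{\tau>h_j\}\le2^{rd}m\bar s^d.\tag{9}$$

**The recursion.** Integrate (7) over $\{\tau>h_j\}$ and (8) over its complement. By (9),

$$e_j\le C\hat\Phi(h_j)+CK^{-d}e_{j-1},$$

with $C$ independent of $K$. Fix $K$ so that $CK^{-d}\le4^{-\beta}/2$. By (1), the numbers $e'_j=4^{-\beta(J-j)}e_j$ satisfy

$$e'_j\le C'\hat\Phi(\bar s)+e'_{j-1}/2.$$

A starved cube of side $u\ge\hat s_{\rm src}$ contains $(u/\hat s_{\rm src})^d$ starved cubes of side $\hat s_{\rm src}$, and there are at most $m$ of these. Hence $\hat\rho\le m\bar s$. Now (8) and (9) give $e_0\lesssim m^{2\beta}\hat\Phi(\bar s)$, so $e'_0\lesssim\hat\Phi(\bar s)$. It follows that $e_J\lesssim\hat\Phi(\bar s)$.

**Averaging over the source features.** Round $\max\{s_c,s_{\rm src}\}$ up to a dyadic number $s$, and put $s'=\max\{s,\hat s_{\rm src}\}\ge\bar s$. It remains to show that $\mathbb E\hat\Phi(s')\lesssim\Phi(s)$.

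For dyadic $u$, let $G_u$ be the union of the cubes that have more than half their volume in $\{\rho\ge u\}$. It contains $\{\rho\ge u\}$. The maximal such cubes are disjoint, so $\operatorname{vol}G_u\le2\operatorname{vol}\{\rho\ge u\}$.

For almost every $x\notin G_s$ there is a smallest dyadic $u=u(x)\le s$ with $x\notin G_u$. In a cube $I\ni x$ of side $\ell\ge8u$, at least half the subcubes of side $u$ are not thin. Thus

$$nP(I)\ge\tfrac14(\ell/u)^dt(u)\ge2t(\ell).$$

By Chernoff's bound, $I$ is starved with probability at most $\exp(-(\ell/u)^d/32)$. So $\mathbb E\hat\rho(x)^{2\beta}\lesssim u(x)^{2\beta}$. Since $u(x)=u$ implies $x\in G_{u/2}$, the quantity $V=\int_{G_s^c}\hat\rho^{2\beta}$ satisfies

$$\mathbb EV\lesssim\sum_{u\le s}u^{2\beta}\operatorname{vol}\{\rho\ge u/2\}\lesssim\Phi(s).$$

Now $\hat\Phi(s')\le V+(s')^{2\beta}\operatorname{vol}G_s$. If $s'<8s$, the last term is $O(\Phi(s))$. Otherwise $s'=\hat s_{\rm src}$, and its minimality gives

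$$\operatorname{vol}\{\hat\rho\ge s'/2\}>m(s'/2)^d\ge4ms^d\ge2\operatorname{vol}G_s.$$

The final inequality uses $s\ge s_{\rm src}$. In this case $V\ge(s'/2)^{2\beta}\operatorname{vol}G_s$. In both cases $\hat\Phi(s')\lesssim V+\Phi(s)$, which completes the proof of Theorem 3.2. ∎

## 7 Results & Inferences

Throughout this section $N=mk$. Note that always $s_{\rm src}\le2m^{-1/d}$.

**1. With noise, no source removes the factor $k$ for random bags.** If $\sigma^2\ge m^{-2\beta/d}$, then $s_{\rm rnd}\ge m^{-1/d}$, so $R_{\rm rnd}\asymp\Phi(s_{\rm rnd})$. By Corollary 3.3 with $k=1$, this is also the rate from the same source and only $m$ labeled target instances. The limit applies to every learner, including BL-WFA and PL-WFA with any embedding and loss weights.

**2. Without noise, random bags match active learning.** If $\sigma=0$, then $R_{\rm rnd}\asymp\Phi(\max\{N^{-1/d},s_{\rm src}\})$. Theorem 3.1 gives the same lower bound for $(m,1)$-aggregators on the same $N$ points. These include every active learner that queries $m$ instance-labels after seeing the source.

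**3. Mixing clusters is needed only in the hybrid problem.** We have $s_{\rm bag}^{2\beta+2d}=(\sigma^2/N)/m$, so $s_{\rm bag}\le\max\{s_{\rm inst},m^{-1/d}\}$. If $n=0$, then $s_{\rm src}\asymp m^{-1/d}$. The scale $s_{\rm bag}$ is then irrelevant, and $c=k$ is optimal.

**4. Random and sorted bags can both lose polynomial factors.** Let $Q$ be uniform, and let $P$ be uniform on $\{x_1\ge\alpha\}$ for a dyadic $\alpha\in[m^{-1/d},1/2]$. For large $n$, we have $\rho=\alpha$ on the missing slab, while $\rho$ tends to zero uniformly elsewhere. So for all sufficiently large $n$,

$$R_{\rm opt}\asymp\alpha\min\big\{\alpha,\ \max\{s_{\rm inst},s_{\rm bag},(\alpha/m)^{1/d}\}\big\}^{2\beta}.$$

Call bags *local* if they are consecutive blocks of the sample sorted by $x_1$, as in Singh et al., or if each has width at most $\alpha$ in that coordinate. With probability at least $1/2$, at most $4\alpha N$ target points have $x_1<2\alpha$. Then at most $M=\lceil4\alpha m\rceil$ local bags meet the slab. The slab contains $2M$ starved cubes of a common side $\asymp m^{-1/d}$. Lemma 4.1 and (2) show that every learner using local bags has worst-case risk $\gtrsim\alpha m^{-2\beta/d}$.

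At $\sigma=1/4$, Corollary 3.3 gives the same lower bound for random bags. Shuffled runs beat it by a power of $m$ whenever $k\ge m^{2\beta/d+\delta}$ and $\alpha\le m^{-\delta}$ for a fixed $\delta>0$. In high dimension, bags of size a small power of $m$ already suffice.

For a numerical instance, take $d=\beta=1$, $\sigma=1/4$, $k=m^4$ and $\alpha=m^{-1/2}$, with $m\ge4$ a power of $4$.

| Data | Minimax risk |
|---|---|
| Source and random bags | $\asymp m^{-3/2}$ |
| Best bags, no source | $\asymp m^{-2}$ |
| Source and sorted bags | $\gtrsim m^{-5/2}$ |
| Source and shuffled runs, with $g\asymp\sqrt m$ | $\asymp m^{-7/2}$ |
| Source and any $(m,k)$-aggregator | $\gtrsim m^{-7/2}$ |

## 8 Conclusion

For Hölder regression with a target density bounded above and below, we determined the minimax risk of covariate-shifted hybrid LLP for every source distribution, both for random bags and for the best aggregator. Shuffled runs attain the optimum. Knowing the source, or adapting to released bag-labels, gains the aggregator only a constant factor. Our run length depends on $\beta$ and $\sigma$. We leave open whether one set of bags can be optimal for all their values, and what happens for irregular target distributions.

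## A Useful Analytical Tools

We use Chernoff's bound in the form $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ for binomial $X$.

### A.1 Shifts of the Noise

**Lemma A.1.** *Let $\sigma>0$, let $p$ be the noise density of Section 4, and put $p_\theta(y)=\prod_ip(y_i-\theta v_i)$. Then*

$$1-\int\sqrt{p_0p_1}\le\frac{2\|v\|_2^2}{\sigma^2},\qquad\int\sup_{|\theta|\le1}p_\theta\le1+\frac{2\pi\|v\|_2}{\sigma}.$$

*Proof.* The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt p)'\|_2^2=\pi^2/(4\sigma^2)$. A scalar shift by $u$ therefore has deficit

$$\tfrac12\|\sqrt p-\sqrt{p(\cdot-u)}\|_2^2\le\frac{\pi^2u^2}{8\sigma^2}.$$

Deficits are subadditive over products, which proves the first bound.

The family $p_\theta$ has Fisher information $\pi^2\|v\|_2^2/\sigma^2$. By Cauchy–Schwarz, $\int|\partial_\theta p_\theta|\le\pi\|v\|_2/\sigma$. The second bound follows by integrating $\sup_{|\theta|\le1}p_\theta\le p_0+\int_{-1}^1|\partial_\theta p_\theta|\,d\theta$ over $y$. ∎

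### A.2 Local Fits

The next lemma is the standard norming-set argument (Wendland, 2005, Chapter 3), with averages in place of point values.

**Lemma A.2.** *There is an integer $r=r(\beta,d)\ge1$ with the following property. Let $I$ be a cube, let $x\in I$, and let $\mu_H$ be a probability measure on each subcube $H$ of side $2^{-r}\ell_I$. Then there are weights $a_H$ with $\sum_H|a_H|\le2$ such that, for every $f\in\mathcal F$,*

$$\Big|\sum_Ha_H\int f\,d\mu_H-f(x)\Big|\lesssim\ell_I^\beta.$$

*Proof.* By equivalence of norms and rescaling, a polynomial $u$ of degree at most $q$ has Lipschitz constant at most $C\sup_I|u|/\ell_I$ on $I$. For large $r$, it follows that

$$\sup_I|u|\le2\max_H\Big|\int u\,d\mu_H\Big|.$$

Thus $(\int u\,d\mu_H)_H\mapsto u(x)$ is a well-defined linear functional of norm at most $2$ for the maximum norm. By Hahn–Banach, it is represented by weights with $\sum_H|a_H|\le2$. For definiteness, take the solution of least Euclidean norm. These weights reproduce the degree-$q$ Taylor polynomial of $f$ at $x$, which is within $C\ell_I^\beta$ of $f$ on $I$. ∎
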